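\documentclass[a4paper,11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sd}{\mathbb{S}^{d-1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\kS}{\kappa_{\mathrm{SPK}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
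\newcommand{\id}{\mathrm{id}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{\textbf{Sharp Upper Bounds and Rigidity for the\\ Sliced Poincar\'e--Korn Constant}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sliced Poincar\'e--Korn constant $\kS(\mu)$ was introduced by Han to quantify the stability of the inequality $SW_2^2\le\frac1dW_2^2$ on $\R^d$, $d\ge2$. He found its value $\frac{d-1}{d(d+2)}$ for the standard Gaussian. We determine how large this constant can be.

Every probability measure with finite second moment, other than a point mass, satisfies
\[
 \kS(\mu)\le\frac1{d+2},
\]
with equality exactly for uniform measures on spheres. For log-concave measures the bound improves to $\frac{d-1}{d(d+1)}$, with equality exactly for uniform measures on Euclidean balls. Neither symmetry nor isotropy is assumed. Both results rest on a one-parameter family of sharp inequalities under a fourth-moment constraint, whose extremizers run from the sphere to the Gaussian. For the log-concave case we also prove a sharp reverse thin-shell inequality about an arbitrary center.

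Finally, for a class of regular sources that contains all log-concave densities, we show that $1/\kS(\mu)$ is the best constant in Han's stability estimate for Brenier maps. Over this class the infimum of the best constant is $d+2$.
\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background}

Throughout, $d\ge2$, the measure $\mu\in\cP_2(\R^d)$ is not a point mass, and $X,X'$ are independent with law $\mu$. We write $\sigma$ for the uniform probability measure on $\Sd$ and $\mu_\theta$ for the law of $\theta\cdot X$. For $\nu\in\cP_2(\R^d)$, the sliced Wasserstein distance \cite{RPDB,BRPP} and its deficit are
\[
 SW_2^2(\mu,\nu)=\int_{\Sd}W_2^2(\mu_\theta,\nu_\theta)\dd\sigma(\theta),
 \qquad
 \cD(\mu,\nu)=\frac1dW_2^2(\mu,\nu)-SW_2^2(\mu,\nu)\ge0.
\]
Han \cite{Han} showed that, for absolutely continuous $\mu$, the deficit is zero precisely when the Brenier map $T$ from $\mu$ to $\nu$ lies in
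\[
 \cA_d=\{x\mapsto\lambda x+b:\lambda\in\R,\ b\in\R^d\}.
\]
To make this quantitative he introduced the ridge defect and the sliced Poincar\'e--Korn (SPK) constant,
\[
 \cR_\mu(u)=\int_{\Sd}\E\Var\bigl(\theta\cdot u(X)\mid\theta\cdot X\bigr)\dd\sigma(\theta),
 \qquad
 \kS(\mu)=\inf_{u\in\Tan_\mu\setminus\cA_d}\frac{\cR_\mu(u)}{\dist^2_{L^2(\mu)}(u,\cA_d)}.
\]
Here $\Tan_\mu$ is the closure of $\{\nabla\psi:\psi\in C_c^\infty(\R^d)\}$ in $L^2(\mu;\R^d)$. Let $\tau_\theta$ be the monotone map from $\mu_\theta$ to $\nu_\theta$, and let $\Lambda=\esssup_\theta\Lip(\tau_\theta)$. When $\kS(\mu)>0$, $\Lambda<\infty$ and $T\in\Tan_\mu$, Han's stability theorem gives
\begin{equation}\label{eq:stab}
 \dist^2_{L^2(\mu)}(T,\cA_d)\le C\,\Lambda\,\cD(\mu,\nu)
\end{equation}
with $C=1/\kS(\mu)$. For the standard Gaussian he proved
\begin{equation}\label{eq:gauss}
 \kS(\gamma_d)=\frac{d-1}{d(d+2)}.
\end{equation}
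This is the largest value obtained in \cite{Han}. That paper also gives a weaker lower bound for bounded perturbations of $\gamma_d$, and a family of anisotropic Gaussians along which the constant tends to zero.

\medskip

We ask which source is the best one: how small can $C$ be in \eqref{eq:stab}, and which measures maximize $\kS$? The Gaussian is a natural candidate. For the Poincar\'e--Korn inequality of Carrapatoso, Dolbeault, H\'erau, Mischler and Mouhot \cite{CDHMM}, Courtade and Fathi \cite{CF} proved that it is the unique optimizer under constraints on moments of order at most four. We find an analogous statement for the SPK constant. Without a moment constraint, however, the Gaussian is not optimal, even among isotropic log-concave measures.

\medskip

Other recent work on $SW$ and $W$ concerns H\"older bounds for $W$ in terms of $SW$; see Niles-Weed and Shkrob \cite{NS} and Zighem \cite{Zig}. The infinitesimal geometry of $SW_2$ is developed by Park and Slep\v cev \cite{PS}, and Peyr\'e \cite{Pey} compares the two distances to first order along Brenier perturbations. Harutyunyan and Mikayelyan \cite{HM} prove a nonlocal rigidity estimate modulo $\cA_d$ for a different defect. We know of no earlier treatment of the extremal problem for $\kS$.

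\subsection{Main results}

Our first two theorems solve this problem among all measures and among log-concave measures. A sphere always means a Euclidean sphere of dimension $d-1$, and a ball is a Euclidean ball of dimension $d$.

\begin{theorem}[Optimality of the sphere]\label{thm:sphere}
Let $d\ge2$ and let $\mu\in\cP_2(\R^d)$ not be a point mass. Then
\[
 \kS(\mu)\le\frac1{d+2}.
\]
Equality holds if and only if $\mu$ is the uniform measure on a sphere.
\end{theorem}

\begin{theorem}[Optimality of the ball]\label{thm:ball}
Let $d\ge2$ and let $\mu$ be a log-concave probability measure on $\R^d$ that is not a point mass. Then
\[
 \kS(\mu)\le\frac{d-1}{d(d+1)}.
\]
Equality holds if and only if $\mu$ is the uniform measure on a ball.
\end{theorem}

\paragraph*{From the sphere to the Gaussian.}
The reason behind both theorems is that a large SPK constant forces $\mu$ into a thin spherical shell. If $\mu$ has a finite fourth moment, define its \emph{thickness} by
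\[
 \omega(\mu):=2(d+2)\,\frac{\min_{a\in\R^d}\Var(|X-a|^2)}{\E|X-X'|^4}.
\]
Both $\omega$ and $\kS$ are invariant under translations, orthogonal maps and dilations. For real $N>d$, let $\mu_N$ be the probability measure on the unit ball with density proportional to
\[
 (1-|x|^2)^{(N-d-2)/2}.
\]
Complete the family by $\mu_d=\sigma$ and $\mu_\infty=\gamma_d$, and put
\[
 \omega_N:=\frac{N-d}{N+1},
 \qquad
 \kappa_N:=\frac{N}{N-1}\cdot\frac{d-1}{d(d+2)},
\]
with the limiting values at $N=\infty$. The uniform measure on the unit ball is $\mu_{d+2}$.

\begin{theorem}[Sharp bound under a thickness constraint]\label{thm:profile}
For $N\in[d,\infty]$ one has $\omega(\mu_N)=\omega_N$ and $\kS(\mu_N)=\kappa_N$. If $N\in(d,\infty]$ and $\mu$ has a finite fourth moment and satisfies $\omega(\mu)\ge\omega_N$, then
\[
 \kS(\mu)\le\kappa_N,
\]
with equality if and only if $\mu$ is a translated dilate of $\mu_N$.
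\end{theorem}

The endpoint $N=\infty$ yields the sliced counterpart of the rigidity theorem of Courtade and Fathi. For matrices, $|\cdot|$ denotes the Hilbert--Schmidt norm.

\begin{corollary}[Gaussian optimality under moment constraints]\label{cor:gauss}
Let $\mu$ be centered, with covariance $\Sigma\ne0$ and finite fourth moment. Suppose that $\E[|X|^2X]=0$ and $\Var(|X|^2)\ge2|\Sigma|^2$. Then $\kS(\mu)\le\kS(\gamma_d)$, with equality if and only if $\mu$ is a dilate of $\gamma_d$.
\end{corollary}

Theorem~\ref{thm:ball} is the case $N=d+2$, once we know that no log-concave measure is thinner than a ball. This is the content of the next result.

\begin{theorem}[Sharp reverse thin-shell inequality]\label{thm:shell}
Let $n\ge1$, and let $X,X'$ be independent with the same log-concave density on $\R^n$. For every $a\in\R^n$,
\begin{equation}\label{eq:shell}
 \Var(|X-a|^2)\ge\frac{\E|X-X'|^4}{(n+2)(n+3)}.
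\end{equation}
Equality holds if and only if $X$ is uniform on a ball of $\R^n$ centered at $a$.
\end{theorem}

For isotropic $X$ we have $\E|X-X'|^4=2\Var(|X|^2)+4n(n+1)$, so \eqref{eq:shell} gives
\[
 \Var(|X|^2)\ge\frac{4n}{n+4}.
\]
This complements the thin-shell theorem of Klartag and Lehec \cite{KL} and its sharp form $\Var(|X|^2)\le8n$ due to Chen and Klartag \cite{CK}. When the density is maximal at the origin, the last display follows from a classical moment comparison for decreasing functions; see \cite[Section~2]{MP}. The difficulty in Theorem~\ref{thm:shell} is that $a$ is unrelated to the mode, and then unimodality is not enough. Indeed, for $n=1$ and standardized moments $m_3,m_4$, the theorem says that $m_4\ge\frac95+\frac65m_3^2$, whereas the infimum of $m_4-m_3^2$ over unimodal laws is $\frac{189}{125}<\frac95$ \cite{KMV}.

\paragraph*{Limits of the stability estimate.}
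We call $\mu$ \emph{regular} if there is an open convex set $\Omega$ with $\mu(\Omega)=1$ such that $\mu$ has a density continuous on $\Omega$, and the $\mu_\theta$ have densities $\rho_\theta(s)$ that are positive and jointly continuous on $\{(\theta,\theta\cdot x):\theta\in\Sd,\ x\in\Omega\}$. All log-concave densities and all $\mu_N$ with $N>d$ are regular. Let $C(\mu)$ be the least constant for which \eqref{eq:stab} holds for every $\nu\in\cP_2(\R^d)$ with $\Lambda<\infty$, and let $C(\mu)=\infty$ if there is none.

\begin{theorem}[Optimal stability constants]\label{thm:stab}
If $\mu$ is regular, then $C(\mu)=1/\kS(\mu)$. Consequently:
\begin{enumerate}
\item $C(\mu)>d+2$ for every regular $\mu$, and $C(\mu_N)\to d+2$ as $N\downarrow d$;
\item $C(\mu)\ge\frac{d(d+1)}{d-1}$ for every log-concave density, with equality exactly for uniform measures on balls;
\item Han's constant $\frac{d(d+2)}{d-1}$ in \eqref{eq:stab} for the source $\gamma_d$ is optimal.
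\end{enumerate}
\end{theorem}

In the plane, the best constant is thus $8$ for the Gaussian and $6$ for the disc, and it approaches $4$ along the measures $\mu_N$ as they concentrate on the circle.

\paragraph{Further research}
We do not prove quantitative versions of the equality cases, and we do not determine the sharp bound under a constraint $\omega(\mu)\ge\omega$ with $\omega>1$. The same extremal problems can be posed for Grassmannian projections. The question in \cite{Han} about lower bounds for isotropic log-concave measures goes in the opposite direction and is not treated here.

\paragraph{Organization}
Section~\ref{sec:dual} gives a dual form of the SPK inequality and computes $\kS(\mu_N)$. Section~\ref{sec:shell} proves the reverse thin-shell inequality and can be read on its own. Section~\ref{sec:upper} proves the upper bounds and their equality cases. Section~\ref{sec:stab} proves Theorem~\ref{thm:stab}. The appendix compares the eigenvalues that arise in Section~\ref{sec:dual}.

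\section{The dual SPK inequality and the model measures}\label{sec:dual}

The ridge defect is built from an average of orthogonal projections. We transfer its spectral gap to an operator acting on functions of the projected variable, a device familiar from the work of Carlen, Carvalho and Loss on the Kac model \cite{CCL}. The advantage is that polynomial test functions can then be evaluated from moments alone.

\subsection{The dual inequality}

Let $\Theta\sim\sigma$ be independent of $X$, and let $\cG$ be the $L^2$ space of the law of $(\Theta,\Theta\cdot X)$. Define $B:\cG\to L^2(\mu;\R^d)$ by
\[
 Bh(x)=\int_{\Sd}h(\theta,\theta\cdot x)\,\theta\dd\sigma(\theta),
 \qquad\text{so that}\qquad
 B^*u(\theta,s)=\E[\theta\cdot u(X)\mid\theta\cdot X=s].
\]
Set $S=dBB^*$ and $K=dB^*B$. Then
\begin{equation}\label{eq:RS}
 d\,\cR_\mu(u)=\|u\|^2-d\|B^*u\|^2=\langle u,(I-S)u\rangle.
\end{equation}
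Hence $0\le S\le I$. Since $\cR_\mu$ vanishes on $\cA_d$, we have $S=I$ on $\cA_d$. Let $P$ be the orthogonal projection onto $\cA_d$, and put
\[
 \beta(\mu):=\|(I-P)S(I-P)\|.
\]

\begin{lemma}[Dual SPK inequality]\label{lem:dual}
One has $d\,\kS(\mu)=1-\beta(\mu)$, and
\begin{equation}\label{eq:allu}
 \cR_\mu(u)\ge\kS(\mu)\dist^2_{L^2(\mu)}(u,\cA_d)
 \qquad\text{for all }u\in L^2(\mu;\R^d).
\end{equation}
If $\beta\ge\beta(\mu)$, then every $h\in\cG$ satisfies
\begin{equation}\label{eq:Q}
 Q_\beta(h):=d\|Bh\|^2-\beta\|h\|^2-(1-\beta)\,d\|PBh\|^2\le0.
\end{equation}
If, moreover, $Q_\beta(h)=0$ and $PBh=0$, then $Kh=\beta h$.
\end{lemma}

\begin{proof}
Let $f$ be smooth with $|\nabla f(x)|\le C(1+|x|)$, and let $\chi\in C_c^\infty(\R^d)$ equal $1$ near the origin. The gradients of $f(x)\chi(x/R)$, $R\ge1$, are bounded by $C'(1+|x|)$ and converge pointwise to $\nabla f$. Thus $\nabla f\in\Tan_\mu$. It follows that $\Tan_\mu$ contains $\cA_d$ and the fields $g(\theta\cdot x)\theta$, first for $g\in C_c^\infty(\R)$ and then for all $g\in L^2(\mu_\theta)$. In particular $B^*$, and hence $S$, vanishes on $\Tan_\mu^\perp$.

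The space $\Tan_\mu\cap\cA_d^\perp$ is nonzero. Indeed, in centered coordinates that diagonalize the covariance, with $\Var X_1>0$, it contains $\nabla(x_1x_2)\ne0$. Therefore $\beta(\mu)$ is the supremum of $\langle u,Su\rangle$ over unit vectors of this space. The first two claims now follow from \eqref{eq:RS}.

The operator $U=\sqrt d\,B^*P$ satisfies $U^*U=PSP=P$, so $P':=UU^*=dB^*PB$ is an orthogonal projection. The operator $K-P'=dB^*(I-P)B$ is nonnegative and has norm $\beta(\mu)$. Also
\[
 (K-P')P'=dB^*(I-P)SPB=0.
\]
Hence $K-P'-\beta(I-P')\le0$. The quadratic form of this operator is $Q_\beta$, which proves \eqref{eq:Q}. If $Q_\beta(h)=0$, then $h$ lies in its kernel. If also $PBh=0$, then $P'h=0$, and so $Kh=\beta h$.
\end{proof}

For the equality cases we need the following form of Eaton's characterization of spherical laws \cite{Eat}.

\begin{lemma}\label{lem:eaton}
If $\E[X\mid\theta\cdot X]=(\theta\cdot X)\theta$ for $\sigma$-a.e.\ $\theta$, then $\mu$ is invariant under $O(d)$.
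\end{lemma}

\begin{proof}
The characteristic function satisfies $\nabla\hat\mu(r\theta)=i\,\E[Xe^{ir\theta\cdot X}]\in\mathbb C\theta$ for a.e.\ $\theta$, and by continuity for all $\theta$. So $\hat\mu$ is constant on spheres about the origin.
\end{proof}

\subsection{The spectrum of the model measures}

Write
\[
 \beta_N:=1-d\kappa_N=\frac{3N-d-2}{(N-1)(d+2)}.
\]
We diagonalize $K$ by the method used for the singular value decomposition of the scalar Radon transform with Gegenbauer weights; see Davison \cite{Dav}.

\begin{proposition}\label{prop:model}
For $N\in[d,\infty]$ one has $\kS(\mu_N)=\kappa_N$.
\end{proposition}

\begin{proof}
The case $N=\infty$ is Han's result \eqref{eq:gauss}. Let $N<\infty$ and $\alpha=(N-2)/2$. Let $p_n$ be the Gegenbauer polynomials of index $\alpha$, normalized by $p_n(1)=1$. For $\alpha=0$ these are the Chebyshev polynomials. The one-dimensional marginals of $\mu_N$ have density proportional to $(1-s^2)^{\alpha-1/2}$. Hence $\cG$ has an orthogonal basis of functions $Y_m(\theta)p_n(s)$, where $Y_m$ is a spherical harmonic of degree $m$.

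If $\alpha>0$, the two-dimensional marginals have density proportional to $(1-|x|^2)^{\alpha-1}$. Given $\theta\cdot X=s$, the variable $\theta'\cdot X$ is therefore distributed as
\[
 st+\sqrt{(1-s^2)(1-t^2)}\,\zeta,\qquad t=\theta\cdot\theta',
\]
where $\zeta$ has density proportional to $(1-\zeta^2)^{\alpha-1}$ on $(-1,1)$. If $\alpha=0$, the same holds with $\zeta$ a uniform sign. Gegenbauer's product formula \cite[\S18.17]{DLMF}, or the cosine addition formula when $\alpha=0$, says that the mean of $p_n$ of this variable is $p_n(s)p_n(t)$. Thus
\[
 K(Y_mp_n)(\theta,s)=p_n(s)\,d\int_{\Sd}(\theta\cdot\theta')\,p_n(\theta\cdot\theta')\,Y_m(\theta')\dd\sigma(\theta').
\]
By the Funk--Hecke formula, $Y_mp_n$ is an eigenfunction with eigenvalue
\begin{equation}\label{eq:eig}
 e_{n,m}=d\int_{\Sd}\theta_1\,p_n(\theta_1)\,q_m(\theta_1)\dd\sigma(\theta),
\end{equation}
where $q_m$ is the Gegenbauer polynomial of index $(d-2)/2$ with $q_m(1)=1$.

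Lemma~\ref{lem:eig} shows that $e_{0,1}=e_{1,0}=1$ and that the largest of the other eigenvalues is $e_{2,1}=\beta_N<1$. The operators $S$ and $K$ are unitarily equivalent on the orthogonal complements of their kernels. The eigenvalue $1$ has multiplicity $d+1=\dim\cA_d$, so $\beta(\mu_N)=\beta_N$.
\end{proof}

\section{The reverse thin-shell inequality}\label{sec:shell}

Both sides of \eqref{eq:shell} are expectations of a function of the pair $(X,X')$. We compare them separately on each line through two points. On a line, the difference turns out to be an integral of squares.

\begin{lemma}[Inequality on a line]\label{lem:line}
Let $\rho:\R\to[0,\infty)$ be log-concave with $0<\int\rho<\infty$, and let $m>0$. Then
\begin{equation}\label{eq:line}
 \iint_{\R^2}\Bigl[(s+t)^2-\frac{2(s-t)^2}{(m+1)(m+2)}\Bigr]|s-t|^m\rho(s)\rho(t)\dd s\dd t\ge0.
\end{equation}
Equality holds if and only if $\rho$ is a.e.\ a multiple of the indicator of an interval $(-r,r)$.
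\end{lemma}

\begin{proof}
All integrals below converge absolutely, because $\rho$ decays exponentially. For $w>0$ set
\[
 J(w):=\iint_{s>t}st\,\rho(s+w)\rho(t-w)\dd s\dd t.
\]
Shifting the two variables gives
\[
 4J(w)=\iint_{s-t>2w}\bigl[(s+t)^2-(s-t-2w)^2\bigr]\rho(s)\rho(t)\dd s\dd t.
\]
For $L>0$ we have $\int_0^Lmy^{m-1}\dd y=L^m$ and $\int_0^L(L-y)^2my^{m-1}\dd y=\frac{2L^{m+2}}{(m+1)(m+2)}$. So the left side of \eqref{eq:line} equals
\[
 8\int_0^\infty J(y/2)\,my^{m-1}\dd y.
\]
It suffices to prove that $J\ge0$.

Let $(l,r)$ be the interior of the support of $\rho$, possibly unbounded, and let $I=(l+w,r-w)$. Up to a null set, the integrand in the definition of $J(w)$ vanishes unless $s,t\in I$. Assume that $I\neq\emptyset$, and on $I$ put
\[
 f(t)=\rho(t+w),\qquad q(t)=\frac{\rho(t-w)}{\rho(t+w)}.
\]
By log-concavity, $q$ is positive, continuous and nondecreasing. Let $I_y=\{t\in I:q(t)>y\}$. If $t\in I_y$ and $s\in I$ with $s>t$, then $s\in I_y$. Writing $q=\int_0^\infty\mathbf 1_{I_y}\dd y$, we obtain
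\begin{equation}\label{eq:squares}
 J(w)=\int_0^\infty\iint_{\substack{s,t\in I_y\\ s>t}}sf(s)\,tf(t)\dd s\dd t\dd y
 =\frac12\int_0^\infty\Bigl(\int_{I_y}sf(s)\dd s\Bigr)^2\dd y\ge0.
\end{equation}

If $\rho$ is a multiple of $\mathbf 1_{(-r,r)}$, then \eqref{eq:squares} gives $J\equiv0$. Conversely, suppose that $J(w)=0$ for a.e.\ $w$, and fix such a $w$ with $I\ne\emptyset$. The barycenter of $f$ on $(c,r-w)$ is strictly increasing in $c\in[l+w,r-w)$. So at most one nonempty interval of the form $I_y$ has $\int_{I_y}sf(s)\dd s=0$. If $q$ were not constant, the values $y$ in the interior of its range would give pairwise distinct nonempty intervals $I_y$, and $J(w)$ would be positive. Hence $q$ is constant and $\int_Isf(s)\dd s=0$.

Since $q$ is constant, the concave function $\log\rho$ has the same right derivative at $t-w$ and at $t+w$ for every $t\in I$. Thus $\rho(s)=Ce^{\xi s}$ on $(l,r)$, and at least one endpoint is finite. We also have
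\[
 \int_{l+w}^{r-w}se^{\xi s}\dd s=0
\]
for a.e.\ small $w$, and by continuity for all small $w$. Differentiating gives
\[
 (r-w)e^{\xi(r-w)}+(l+w)e^{\xi(l+w)}=0,
\]
where a term with an infinite endpoint is omitted. This can hold on an interval of values of $w$ only if both endpoints are finite, $\xi=0$ and $l=-r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shell}]
Translate so that $a=0$. Let $\Omega$ be the interior of the support, and take the density $\rho$ to be continuous on $\Omega$ and zero elsewhere. Polar coordinates for $x-x'$ give the Blaschke--Petkantschin formula
\[
 \iint G(x,x')\dd x\dd x'
 =\frac12\int_{\mathbb S^{n-1}}\int_{\xi^\perp}\iint_{\R^2}G(y+s\xi,y+t\xi)\,|s-t|^{n-1}\dd s\dd t\dd y\dd\xi.
\]
Apply it to
\[
 G(x,x')=\Bigl[(|x|^2-|x'|^2)^2-\frac{2|x-x'|^4}{(n+2)(n+3)}\Bigr]\rho(x)\rho(x').
\]
The left side is twice the difference of the two sides of \eqref{eq:shell}. On the line $y+\R\xi$ we have $(|x|^2-|x'|^2)^2=(s+t)^2(s-t)^2$. The inner double integral is therefore the left side of \eqref{eq:line}, with $m=n+1$, for the function $s\mapsto\rho(y+s\xi)$. This proves \eqref{eq:shell}. A ball centered at the origin gives equality on every line.

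Suppose that equality holds. For $n=1$ the lemma gives the conclusion, so let $n\ge2$. On almost every line meeting $\Omega$, the chord is bounded, its endpoints have equal norm, and $\rho$ is constant on it. Thus $\rho(x)=\rho(x')$ for almost every pair in $\Omega$. So $\rho$ is constant on $\Omega$, and $\Omega$ is bounded.

The endpoints of a chord depend continuously on the line, among lines meeting $\Omega$. Hence they have equal norm for every such line. Given $p\in\partial\Omega$, choose $p'\in\partial\Omega$ such that $[p,p']$ meets $\Omega$. The segment from $p'$ to any boundary point near $p$ also meets $\Omega$. The norm is therefore locally constant on the connected set $\partial\Omega$, and $\Omega$ is a ball centered at the origin.
\end{proof}

\section{Upper bounds and rigidity}\label{sec:upper}

For $\mu_N$, the eigenvalue $\beta_N$ is attained on the $d$ functions $\theta_ip_2(s)$. In the Gaussian case these correspond to Han's extremal fields. We transplant them to a general measure, move their center, and sum over $i$, in the spirit of Weinberger's bound for the first nonzero Neumann eigenvalue \cite{Wei}. The center is chosen so that both skewness and anisotropy enter with a favorable sign.

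\subsection{The thickness constraint}

Normalize $\mu$ so that
\begin{equation}\label{eq:norm}
 \E X=0,\qquad \Sigma:=\E[X\otimes X]=\operatorname{diag}(\lambda_1,\dots,\lambda_d),\qquad\sum_i\lambda_i=1.
\end{equation}
Put $\Sigma_0=\Sigma-I/d$ and $z=\E[|X|^2X]$. If $\lambda_i=0$ then $z_i=0$, so we may write $z_i=2\lambda_ic_i$. Set $Z=\sum_i\lambda_ic_i^2$. Expanding $\Var(|X|^2-2a\cdot X)$ gives
\begin{equation}\label{eq:V}
 V(a):=\Var(|X-a|^2)=V_0+4\sum_i\lambda_i(a_i-c_i)^2,\qquad V_0=\min_aV(a).
\end{equation}
Moreover,
\begin{equation}\label{eq:fourth}
 \E|X-X'|^4=2V(0)+4+4|\Sigma|^2=2V_0+8Z+\frac{4(d+1)}d+4|\Sigma_0|^2.
\end{equation}
Let $\varepsilon=1/N$ and $\eta=1-d\varepsilon$, so that $\omega_N=\eta/(1+\varepsilon)$. Since $(d+2)(1+\varepsilon)-\eta=(d+1)(1+2\varepsilon)$, the condition $\omega(\mu)\ge\omega_N$ is equivalent to
\begin{equation}\label{eq:hyp}
 (1+2\varepsilon)V_0\ge2\eta\Bigl(\frac1d+\frac{2Z+|\Sigma_0|^2}{d+1}\Bigr),
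\end{equation}
and equality in one corresponds to equality in the other.

\begin{proof}[Proof of Theorem~\ref{thm:profile}]
Under $\mu_N$ with $d<N<\infty$, the variable $|X|^2$ has the beta law with parameters $d/2$ and $(N-d)/2$. After the normalization \eqref{eq:norm} we get
\[
 Z=0,\qquad\Sigma_0=0,\qquad V_0=\frac{(d+2)N}{d(N+2)}-1=\frac{2\eta}{d(1+2\varepsilon)}.
\]
The last expression is also correct for $N=d$ and $N=\infty$. So \eqref{eq:hyp} is an equality, and $\omega(\mu_N)=\omega_N$. Proposition~\ref{prop:model} gives $\kS(\mu_N)=\kappa_N$.

Now let $N>d$, and suppose that $\omega(\mu)\ge\omega_N$ and $\kS(\mu)\ge\kappa_N$. We show that $\mu$ is a translated dilate of $\mu_N$. This proves the inequality and the equality case together. By Lemma~\ref{lem:dual}, $Q_{\beta_N}\le0$ on $\cG$.

\medskip\noindent\emph{Step 1: test functions.}
Assume \eqref{eq:norm}. For $a\in\R^d$ and $1\le i\le d$, define
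\[
 h_i(\theta,s)=\theta_i\bigl(s^2-2(\theta\cdot a)s-\theta\cdot\Sigma\theta\bigr).
\]
Then $h_i(\theta,\theta\cdot x)=\theta_i\,(\theta\cdot M(x)\theta)$, where
\[
 M(x)=x\otimes x-a\otimes x-x\otimes a-\Sigma.
\]
We have $\E M=0$ and $\E(\Tr M)^2=V(a)$. Also
\[
 \E|M|^2=V(0)+1-|\Sigma|^2-4a\cdot z+2|a|^2+2a\cdot\Sigma a=V(a)+L,
\]
with
\[
 L:=\frac{d-1}d-|\Sigma_0|^2+2\sum_i(1-\lambda_i)a_i^2.
\]
The fourth moments of $\sigma$ give
\begin{equation}\label{eq:Bh}
 Bh_i=\frac{\bigl((\Tr M)I+2M\bigr)e_i}{d(d+2)},
 \qquad
 \int_{\Sd}(\theta\cdot M\theta)^2\dd\sigma=\frac{(\Tr M)^2+2|M|^2}{d(d+2)}.
\end{equation}
The field $Bh_i$ has mean zero, and the identity field is centered with norm one. Hence $\|PBh_i\|=|\E[X\cdot Bh_i(X)]|$. Setting
\[
 w:=\E\bigl[(\Tr M)X+2MX\bigr]=3z-4\Sigma a-2a,
\]
we obtain
\[
 \sum_i\|h_i\|^2=\frac{3V(a)+2L}{d(d+2)},\qquad
 d\sum_i\|Bh_i\|^2=\frac{(d+8)V(a)+4L}{d(d+2)^2},\qquad
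 d\sum_i\|PBh_i\|^2=\frac{|w|^2}{d(d+2)^2}.
\]
Insert these in \eqref{eq:Q} and use $1-\beta_N=\frac{d-1}{(d+2)(1-\varepsilon)}$. The result is
\begin{equation}\label{eq:main}
 \mathcal Q:=\frac{d(d+2)^2(1-\varepsilon)}{d-1}\sum_iQ_{\beta_N}(h_i)
 =(1+2\varepsilon)V(a)-\frac{2\eta}{d-1}L-\frac{|w|^2}{d+2}.
\end{equation}

\medskip\noindent\emph{Step 2: choice of the center.}
Take $a=z/2$, that is, $a_i=\lambda_ic_i$. Then $w_i=4\lambda_i(1-\lambda_i)c_i$. Since $d+2\ge4$ and $0\le\lambda_i\le1$, formula \eqref{eq:V} gives
\[
 \frac{|w|^2}{d+2}\le4\sum_i\lambda_i(1-\lambda_i)^2c_i^2=V(a)-V_0.
\]
Since $\lambda_i(1-\lambda_i)\le\frac14$, we also have $L\le\frac{d-1}d-|\Sigma_0|^2+\frac Z2$. Combining these two bounds with \eqref{eq:main} and \eqref{eq:hyp} yields
\begin{align*}
 \mathcal Q&\ge(1+2\varepsilon)V_0-2\eta\Bigl(\frac1d-\frac{|\Sigma_0|^2}{d-1}+\frac Z{2(d-1)}\Bigr)\\
 &\ge\frac\eta{d^2-1}\Bigl(4d\,|\Sigma_0|^2+(3d-5)Z\Bigr).
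\end{align*}
Here $\eta>0$ and $3d-5>0$, while each $Q_{\beta_N}(h_i)$ is nonpositive. Therefore $\Sigma_0=0$, $Z=0$, and $Q_{\beta_N}(h_i)=0$ for all $i$. In particular $z=a=w=0$, so $PBh_i=0$. Lemma~\ref{lem:dual} gives
\[
 Kh_i=\beta_Nh_i,\qquad 1\le i\le d.
\]

\medskip\noindent\emph{Step 3: identification of the measure.}
Dilate so that $\Sigma=I$. Write $s=\theta\cdot X$ and $X=s\theta+Y$. By \eqref{eq:Bh}, the eigenvalue equations state that, for a.e.\ $\theta$,
\[
 \E\bigl[(|X|^2-d-2)\theta+2sX\bigm|s\bigr]=(d+2)\beta_N(s^2-1)\theta.
\]
The component orthogonal to $\theta$ gives $\E[Y\mid s]=0$ on $\{s\ne0\}$. Because $\E Y=0$, this holds almost surely. By Lemma~\ref{lem:eaton}, $\hat\mu(\xi)=\phi(|\xi|)$, where $\phi$ is the characteristic function of $s$.

Since $3-(d+2)\beta_N=(d-1)\varepsilon/(1-\varepsilon)$, the component along $\theta$ gives
\[
 \E\bigl[|Y|^2\bigm|s\bigr]=(d-1)\,\frac{1-\varepsilon s^2}{1-\varepsilon}.
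\]
Multiply by $e^{irs}$ and take expectations. The quantity $-\E[|Y|^2e^{irs}]$ is the Laplacian of $\hat\mu$ at $r\theta$ in the directions orthogonal to $\theta$, and this equals $(d-1)\phi'(r)/r$. Hence
\[
 \varepsilon\phi''(r)+(1-\varepsilon)\frac{\phi'(r)}r+\phi(r)=0\quad(r>0),\qquad\phi(0)=1.
\]
For $\varepsilon=0$ the solution is $e^{-r^2/2}$. For $\varepsilon=1/N$ this is the Bessel equation $\phi''+\frac{N-1}r\phi'+N\phi=0$. Its solutions that are bounded near $0$ form a one-dimensional space. By Poisson's integral, that space is spanned by the Fourier transform of $(N-s^2)^{(N-3)/2}\mathbf 1_{s^2<N}$. Thus $\mu$ has the same one-dimensional marginals as $\gamma_d$ in the first case, and as the dilate of $\mu_N$ by $\sqrt N$ in the second. These marginals determine $\mu$.
\end{proof}

\subsection{The ball and the Gaussian}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
By Borell's theorem \cite{Bor}, $\mu$ has a log-concave density on the affine hull of its support. This hull has some dimension $n\in\{1,\dots,d\}$. Projecting $a$ onto it does not change $\Var(|X-a|^2)$. So Theorem~\ref{thm:shell} gives
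\[
 \omega(\mu)\ge\frac{2(d+2)}{(n+2)(n+3)}\ge\frac2{d+3}=\omega_{d+2}.
\]
Now apply Theorem~\ref{thm:profile} with $N=d+2$, for which $\kappa_N=\frac{d-1}{d(d+1)}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Under \eqref{eq:norm}, the assumptions give $Z=0$ and $V_0\ge2/d+2|\Sigma_0|^2$. Hence \eqref{eq:hyp} holds with $\varepsilon=0$, and Theorem~\ref{thm:profile} applies with $N=\infty$.
\end{proof}

\subsection{The sphere}

In Theorem~\ref{thm:sphere} only second moments are available, so we begin with a test function that is linear in $s$.

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
Spheres attain the stated value by Proposition~\ref{prop:model}. By Lemma~\ref{lem:dual}, it remains to prove that $\beta(\mu)\ge2/(d+2)$, with equality only for spheres.

\medskip\noindent\emph{Step 1: the inequality.}
Assume \eqref{eq:norm} with $\lambda_1\ge\dots\ge\lambda_d$. Then $\ell:=\lambda_1+\lambda_2\ge2/d$. For $h(\theta,s)=\theta_1\theta_2s$, the fourth and sixth moments of $\sigma$ give
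\[
 Bh=\frac{x_2e_1+x_1e_2}{d(d+2)},\qquad PBh=0,\qquad\|h\|^2=\frac{1+2\ell}{d(d+2)(d+4)}.
\]
Hence \eqref{eq:Q} yields
\[
 \beta(\mu)\ge\frac{d\|Bh\|^2}{\|h\|^2}=\frac{d+4}{d+2}\cdot\frac\ell{1+2\ell}\ge\frac2{d+2}.
\]

\medskip\noindent\emph{Step 2: equality forces orthogonal invariance.}
From now on suppose that $\beta(\mu)=2/(d+2)$. Then $Kh=\beta(\mu)h$ by Lemma~\ref{lem:dual}. With $s=\theta\cdot X$, this reads
\[
 \E[\theta_1X_2+\theta_2X_1\mid s]=2\theta_1\theta_2s\qquad\text{for a.e.\ }\theta.
\]
Multiplying by $s$ and taking expectations gives $\ell=2\theta\cdot\Sigma\theta$ for a.e.\ $\theta$. Thus $\Sigma=I/d$, and the argument applies in every orthonormal basis.

The matrices $e\otimes e'+e'\otimes e$ with $e\perp e'$ span the trace-free symmetric matrices. Choose a finite spanning family. By linearity, outside a single null set of directions,
\[
 \E[\theta\cdot AX\mid s]=(\theta\cdot A\theta)\,s
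\]
for every trace-free symmetric $A$. Taking $A=\theta\otimes e+e\otimes\theta$ with $e\perp\theta$ gives $\E[e\cdot X\mid s]=0$. By Lemma~\ref{lem:eaton}, $\mu$ is invariant under $O(d)$.

\medskip\noindent\emph{Step 3: the fourth moment is finite.}
For $R>0$ let
\[
 f_R(s)=\min(s^2,R),\qquad F_R(x)=\int_{\Sd}f_R(\theta\cdot x)\dd\sigma(\theta),\qquad m_R=\E F_R(X)\le\frac1d.
\]
If $W\ge0$ is a nonzero bounded random variable, the ratio $\E(W\wedge R)^2/(\E(W\wedge R))^2$ is nondecreasing in $R$. Indeed, it is locally Lipschitz, and its derivative has the sign of
\[
 \mathbb P(W>R)\,\bigl[R\,\E(W\wedge R)-\E(W\wedge R)^2\bigr]\ge0.
\]
Applying this to $W=(\Theta\cdot x)^2$ and comparing with $R=\infty$, we find
\[
 \int_{\Sd}f_R(\theta\cdot x)^2\dd\sigma(\theta)\le\frac{3d}{d+2}F_R(x)^2.
\]

Let $g_i(\theta,s)=\theta_i(f_R(s)-m_R)$. By Step 2, $\E f_R(\theta\cdot X)=m_R$ for every $\theta$. The field $Bg_i$ is therefore even and has mean zero, so $PBg_i=0$. Moreover $\sum_ie_i\cdot Bg_i=F_R-m_R$. The Cauchy--Schwarz inequality and \eqref{eq:Q} give
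\[
 \E F_R^2-m_R^2\le d\sum_i\|Bg_i\|^2\le\frac2{d+2}\sum_i\|g_i\|^2
 \le\frac{6d}{(d+2)^2}\,\E F_R^2\le\frac34\,\E F_R^2.
\]
Hence $\E F_R^2\le4/d^2$. Since $F_R(x)\uparrow|x|^2/d$ as $R\to\infty$, we obtain $\E|X|^4\le4$.

\medskip\noindent\emph{Step 4: conclusion.}
If $\omega(\mu)>0$, then $\omega(\mu)\ge\omega_N$ for some $N>d$. Theorem~\ref{thm:profile} would give $\kS(\mu)\le\kappa_N<1/(d+2)$, a contradiction. So $V_0=0$. By symmetry $z=0$, and therefore $\Var(|X|^2)=0$. An $O(d)$-invariant law with $|X|$ constant is uniform on a sphere.
\end{proof}

\section{Optimal stability constants}\label{sec:stab}

We now show that the SPK inequality is necessary for \eqref{eq:stab}. The point that needs care is the factor $\Lambda$. We control it by perturbing $\mu$ only on a compact subset of $\Omega$, along fields that need not be gradients.

First we check the examples of regular measures given in the introduction. For $\mu_N$ with $N>d$, regularity follows from the explicit marginals. For a log-concave density, let $\Omega$ be the interior of the support. The density is positive and continuous on $\Omega$, and is bounded by $Ce^{-c|x|}$. A hyperplane that meets $\Omega$ intersects $\partial\Omega$ in a set of zero $(d-1)$-dimensional measure. The required continuity of $\rho_\theta(s)$ then follows by dominated convergence.

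\begin{lemma}[Interior perturbations]\label{lem:perturb}
Let $\mu$ be regular and $u\in C_c^\infty(\Omega;\R^d)$. Let $\nu_t=(\id+tu)_\#\mu$. Denote by $T_t$ the Brenier map from $\mu$ to $\nu_t$, and by $\Lambda_t$ the corresponding value of $\Lambda$. As $t\downarrow0$,
\begin{enumerate}
\item $\limsup\Lambda_t\le1$;
\item $\limsup t^{-2}\cD(\mu,\nu_t)\le\cR_\mu(u)$;
\item $t^{-1}\langle T_t-\id,v\rangle\to\langle u,v\rangle$ for every $v\in\Tan_\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $F\subset\Omega$ be a compact convex set containing the support of $u$. For small $t$, the map $\id+tu$ is a diffeomorphism that fixes every point outside $F$. The density of $\nu_t$ agrees with that of $\mu$ outside $F$, and the difference of the two is continuous and tends to zero uniformly. Hence the marginal densities $\rho_{t,\theta}(s)$ of $\nu_t$ converge to $\rho_\theta(s)$ uniformly in $(\theta,s)$.

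The distribution functions of the two marginals agree outside the interval $\theta\cdot F$. So the monotone map $\tau_{t,\theta}$ can be taken to be the identity outside this interval, and it maps the interval onto itself. The two quantile functions differ by at most $t\|u\|_\infty$, whence $|\tau_{t,\theta}(s)-s|\le t\|u\|_\infty$. On the compact set $\{(\theta,\theta\cdot x):x\in F\}$, the function $\rho_\theta(s)$ is uniformly continuous and bounded away from zero. Therefore
\[
 \tau_{t,\theta}'(s)=\frac{\rho_\theta(s)}{\rho_{t,\theta}(\tau_{t,\theta}(s))}\longrightarrow1
\]
uniformly on that set.

(3) Put $w_t=(T_t-\id)/t$. Optimality of $T_t$ gives $\|w_t\|\le\|u\|$. For $\psi\in C_c^\infty(\R^d)$, expand both sides of
\[
 \E\psi(X+tw_t(X))=\E\psi(X+tu(X))
\]
by Taylor's formula. This gives $\langle w_t,\nabla\psi\rangle=\langle u,\nabla\psi\rangle+O(t)$. Since $w_t$ is bounded in $L^2(\mu;\R^d)$, the claim follows by density.

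(2) Fix $\theta$ and apply the same argument in one dimension. The functions $(\tau_{t,\theta}-\id)/t$ are bounded in $L^2(\mu_\theta)$. For $g\in C_c^\infty(\R)$, their inner products with $g'$ tend to $\E[g'(\theta\cdot X)\,\theta\cdot u(X)]$. Such derivatives are dense in $L^2(\mu_\theta)$, by the cut-off argument in Lemma~\ref{lem:dual}. Thus $(\tau_{t,\theta}-\id)/t$ converges weakly to $B^*u(\theta,\cdot)$. Weak lower semicontinuity and Fatou's lemma give
\[
 \liminf t^{-2}SW_2^2(\mu,\nu_t)\ge\|B^*u\|^2.
\]
Since $W_2^2(\mu,\nu_t)\le t^2\|u\|^2$, the claim follows from \eqref{eq:RS}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Han's Fenchel-gap estimate \cite[Section~3.3]{Han} states that
\[
 \cR_\mu(T)\le\Lambda\,\cD(\mu,\nu)
\]
whenever $\mu$ is absolutely continuous and $\Lambda<\infty$. Together with \eqref{eq:allu}, it gives $C(\mu)\le1/\kS(\mu)$.

Conversely, assume that $C(\mu)<\infty$. Let $v\in\Tan_\mu\cap\cA_d^\perp$ have norm one, and let $u\in C_c^\infty(\Omega;\R^d)$. In the notation of Lemma~\ref{lem:perturb}, for small $t$,
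\[
 \langle T_t-\id,v\rangle^2\le\dist^2_{L^2(\mu)}(T_t,\cA_d)\le C(\mu)\,\Lambda_t\,\cD(\mu,\nu_t).
\]
Dividing by $t^2$ and letting $t\downarrow0$ gives $\langle u,v\rangle^2\le C(\mu)\cR_\mu(u)$. The space $C_c^\infty(\Omega;\R^d)$ is dense in $L^2(\mu;\R^d)$, and $\cR_\mu$ is continuous by \eqref{eq:RS}. Letting $u\to v$ yields $1\le C(\mu)\cR_\mu(v)$. Taking the infimum over $v$ gives $1\le C(\mu)\kS(\mu)$.

The three consequences now follow from Theorems~\ref{thm:sphere} and~\ref{thm:ball} and Proposition~\ref{prop:model}.
\end{proof}

\appendix

\section{Comparison of the eigenvalues}\label{app:eig}

\begin{lemma}\label{lem:eig}
Let $2\le d\le N<\infty$. The numbers \eqref{eq:eig} satisfy $e_{0,1}=e_{1,0}=1$ and $e_{2,1}=\beta_N$. All the others lie in $[0,\beta_N]$.
\end{lemma}

\begin{proof}
Each $e_{n,m}$ is continuous in $N$, so we may assume $N>d$. Put
\[
 \alpha=\frac{N-2}2,\qquad D=\frac d2\ge1,\qquad\delta=\frac{N-d}2\in(0,\alpha],
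\]
and let $(x)_k=x(x+1)\cdots(x+k-1)$.

\paragraph{Step 1: a closed formula.}
In the standard normalization $C_n^\alpha(1)=(2\alpha)_n/n!$, Gegenbauer's connection formula \cite[\S18.18]{DLMF} reads
\[
 C_n^\alpha=\sum_{0\le j\le n/2}\frac{(\alpha-\lambda)_j(\alpha)_{n-j}}{j!\,(\lambda+1)_{n-j}}\cdot\frac{\lambda+n-2j}\lambda\,C_{n-2j}^\lambda.
\]
Take $\lambda=D-1$, as a limit if $d=2$. Then $\frac{\lambda+l}\lambda C_l^\lambda$ is the reproducing kernel for spherical harmonics of degree $l$. Consequently $c_{n,l}:=\int p_n(\theta_1)q_l(\theta_1)\dd\sigma$ is given by
\begin{equation}\label{eq:c}
 c_{n,n-2j}=\frac{n!}{(2\alpha)_n}\cdot\frac{(\delta)_j(\alpha)_{n-j}}{j!\,(D)_{n-j}},\qquad0\le j\le n/2,
\end{equation}
and vanishes for all other $l$. The three-term recurrence for $q_m$ gives $e_{n,0}=d\,c_{n,1}$ and
\begin{equation}\label{eq:rec}
 e_{n,m}=d\,\frac{(m+d-2)\,c_{n,m+1}+m\,c_{n,m-1}}{2m+d-2},\qquad m\ge1.
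\end{equation}
Thus $e_{n,m}=0$ unless $(n,m)=(j+k-1,k-j)$ with $0\le j\le k$ and $k\ge1$. In that case $e_{n,m}$ is positive, and we denote it by $E_{j,k}$.

For $1\le j<k$, the numbers $c_{n,m+1}$ and $c_{n,m-1}$ are equal to
\[
 H_{j,k}:=\frac{(j+k-1)!}{(2\alpha)_{j+k-1}}\cdot\frac{(\delta)_{j-1}(\alpha)_{k-1}}{j!\,(D)_k}
\]
multiplied by $j(\alpha+k-1)$ and by $(\delta+j-1)(D+k-1)$, respectively. Substitution in \eqref{eq:rec} gives
\[
 E_{j,k}=D\,H_{j,k}\,G_{j,k},\qquad G_{j,k}:=(\delta-1)(j+k)+2j(D+k-1).
\]

\paragraph{Step 2: reduction to three sequences.}
For $j\ge1$, the expression $G_{j,k}$ is affine in $k$ with positive slope. Its value at $k=1$ is $\delta(j+1)+2jD-j-1\ge0$. Hence $G_{j,k+1}/G_{j,k}\le k/(k-1)$ for $k\ge2$. For $1\le j<k$, using $D\ge1$, we get
\[
 \frac{E_{j,k+1}}{E_{j,k}}\le\frac{k(j+k)(\alpha+k-1)}{(k^2-1)(2\alpha+j+k-1)}.
\]
The numerator and denominator are affine in $\alpha$. Comparing their coefficients amounts to the inequalities
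\[
 k(j+k)\le2(k^2-1),\qquad k(j+k)\le(k+1)(j+k-1),
\]
and both hold because $1\le j\le k-1$. So the ratio is at most $1$. It remains to examine $E_{0,k}$, $E_{j,j}$, and $E_{j,j+1}$ for $j\ge1$.

\paragraph{Step 3: the three sequences.}
From \eqref{eq:c} and the recurrence we find
\[
 E_{0,k}=\frac{(2)_{k-1}(\alpha)_{k-1}}{(D+1)_{k-1}(2\alpha)_{k-1}},
 \qquad
 E_{j,j}=\frac{(3/2)_{j-1}(\delta)_{j-1}}{(D+1)_{j-1}(\alpha+1/2)_{j-1}}.
\]
Both sequences decrease. Their first terms are $E_{0,1}=e_{0,1}=1$ and $E_{1,1}=e_{1,0}=1$. Their second terms are
\[
 E_{0,2}=\frac2{d+2}\le\beta_N,\qquad E_{2,2}=\frac{3(N-d)}{(N-1)(d+2)}\le\beta_N.
\]

Finally, $E_{j,j+1}=c_{2j,0}+(d-1)c_{2j,2}$ for $j\ge1$, where
\[
 c_{2j,0}=\frac{(1/2)_j(\delta)_j}{(D)_j(\alpha+1/2)_j},
 \qquad
 c_{2j,2}=\frac{j(\alpha+j)(1/2)_j(\delta)_{j-1}}{(D)_{j+1}(\alpha+1/2)_j}.
\]
The first of these decreases in $j$. For the second,
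\[
 \frac{c_{2j+2,2}}{c_{2j,2}}
 =\frac{(j+1)(j+\frac12)}{j(j+D+1)}\cdot\frac{(\delta+j-1)(\alpha+j+1)}{(\alpha+j)(\alpha+j+\frac12)},
\]
and each factor is at most $1$, since $j\ge1$, $D\ge1$ and $\delta\le\alpha$. Therefore
\[
 E_{j,j+1}\le E_{1,2}=e_{2,1}=\frac{N-d}{d(N-1)}+\frac{2(d-1)N}{d(d+2)(N-1)}=\beta_N.\qedhere
\]
\end{proof}

\end{document}
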